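# Censored Quantile Regression with Many Controls and an Unknown Censoring Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what unknown censoring costs in inference on a treatment coefficient in a high-dimensional quantile regression. Hong (2023) obtains a $\sqrt N$-normal estimator from a logit Lasso estimate of the censoring probability. I use no model for that probability, and I let the censoring point depend on both the covariates and the error. I require instead that censoring stays below the conditional quantile on some unknown member of a class of regions with logarithmic growth function $V$. If this region misses informative observations of probability at most $a$, the proposed estimator is asymptotically normal when $V=o(\sqrt N\log(1+N\wedge a^{-1}))$. For sparse half-spaces this condition is also necessary, and the minimax rate is $N^{-1/2}+V/\{N\log(1+N\wedge a^{-1})\}$.

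## 1 Introduction

Wages, expenditures and asset holdings are often censored at a point that varies across units and is not known to the researcher. The conditional quantile of the latent outcome can still be learned from units whose quantile lies above the censoring point, but these units must first be found. With many controls, finding them is a high-dimensional problem of its own, and wrongly retained units bias the estimated treatment effect.

Hong (2023, Theorem 1) gives a $\sqrt N$-normal estimator for this setting, called DMLCQR. Its proof uses the usual convergence rate of a logit Lasso, so it rests on a sparse logit model for the censoring probability. The theorem also assumes fixed censoring, a margin condition, sparse linear models at neighboring quantiles, and a sparse projection of the treatment on the controls.

I prove asymptotic normality without these five assumptions. They are replaced by the requirement that a known class $\mathcal A$ contains a region on which the censoring point is below the conditional quantile and the design has full rank. Outside that region, censoring may be arbitrary. Suppose that $\mathcal A$ cuts out at most $\exp(V)$ subsets of any $N$ points, and that the region misses informative observations of probability at most $a\in[0,1]$. The cost of censoring is then

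$$\omega_N=\frac{V}{N\log(1+N\wedge a^{-1})}.\tag{1}$$

The estimator is $\sqrt N$-normal when $\sqrt N\omega_N\to0$ (Theorem 1). Under fixed censoring it can match the variance of DMLCQR, and a reweighted version attains the efficient variance for known censoring points (Theorem 2).

For $k$-sparse half-spaces in $p\ge N\vee k^3$ controls, no estimator does better (Theorem 3). The two ends of the range of $a$ give the following results.

| Approximation of the informative region | Minimax rate | Uniform $\sqrt N$-normal inference exists if and only if |
|---|---|---|
| $a=0$ or polynomially small | $N^{-1/2}+\dfrac{k\log p}{N\log N}$ | $k\log p=o(\sqrt N\log N)$ |
| $a$ bounded away from zero | $N^{-1/2}+\dfrac{k\log p}{N}$ | $k\log p=o(\sqrt N)$ |

For bounded regressors, the condition on the sparsity $s$ of the outcome equation also weakens, from $s\log(pN)=o(N^{1/3})$ in Hong (2023) to $s\log(pN)=o(N^{2/5})$. My optimality claims concern only the censoring term.

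In three respects my assumptions are narrower than Hong's. Sampling is i.i.d., the approximation error has a more specific form, and the growth conditions can be stronger for heavy-tailed regressors. The optimal selection rule also involves a combinatorial search. Corollary 2 avoids that search when a good estimate of the censoring probability is available.

### 1.1 Literature review

Censored regression quantiles go back to Powell (1986). Buchinsky and Hahn (1998), Khan and Powell (2001), and Chernozhukov and Hong (2002) run a quantile regression on an estimated subsample. Hong (2023) combines the first of these estimators with double machine learning (Chernozhukov et al., 2018).

The closest work on identification is Khan and Tamer (2009). They express endogenous censoring through conditional moment inequalities and obtain regular estimation in fixed dimension. My censoring condition is a quantitative version of their identification condition, and my pilot estimator uses their inequalities.

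In high dimensions, Bradic and Guo (2016) treat a known censoring point with errors independent of the regressors. Fei et al. (2021) and He et al. (2022) treat conditionally independent censoring with linear quantiles over a range of levels. Belloni, Chernozhukov and Kato (2019) and Sun and Xia (2025) treat uncensored outcomes. I know of no earlier upper or lower bound for inference in terms of the complexity of the uncensored region.

Several tools come from elsewhere. The selection rule is a weighted majority vote (Littlestone and Warmuth, 1994) that treats the two kinds of mistakes unequally, as in Helmbold, Littlestone and Long (2000) and Chase and Mehalel (2024). It is run transductively, as in Kakade and Kalai (2005).

The debiasing weights aim at approximate balance, following Javanmard and Montanari (2014), and are computed by the $p$-norm algorithm (Gentile, 2003). Sequentially built debiasing weights appear in Deshpande et al. (2018). The use of online updates to drive an average gradient to zero is studied by Angelopoulos, Jordan and Tibshirani (2025).

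The lower bound uses a sparse mixture, as in Ingster, Tsybakov and Verzelen (2010), and randomly labeled cells, as in Robins and Ritov (1997).

### 1.2 Plan of the paper

Section 2 describes the model. Section 3 defines the estimator and states the results. Section 4 concludes. All proofs are in the Appendix.

*Notation.* The distribution $P=P_N$ and all dimensions may depend on $N$. The symbol $E$ integrates over a new observation, holding estimated quantities fixed. For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\nu$ is the $l_\nu$ norm, and $\|\cdot\|_0$ counts nonzero entries. The first unit vector is $\mathbf e_1$, and $L=\log(pN)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $N$. Suprema and minimizers are assumed measurable.

## 2 Censored quantile regression model

### 2.1 Unknown censoring

Fix $\tau\in(0,1)$. Let $w=(d,z)$ collect the treatment and the confounders, let $x\in\mathbb R^p$ be a vector of functions of $z$, and put $X=(d,x')'$. The latent outcome satisfies

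$$y^*=q(w)+\epsilon,\qquad q(w)=X'b_0+r(w),\qquad P(\epsilon\le0\mid w)=\tau.\tag{2}$$

Here $b_0=(\theta,\beta')'$, the target is $\theta$, and $r$ is an approximation error. Write $F_w$ and $f_w$ for the conditional distribution function and density of $\epsilon$, and put $f=f_w(0)$.

The data are $N$ i.i.d. copies of $(y,t,w)$, where

$$y=\max(y^*,c),\qquad t=1(y^*>c).$$

The censoring point $c$ may depend on $w$ and $\epsilon$, and it is not observed when $t=1$. Censoring is *fixed* if $c$ is a function of $w$, possibly unknown. Let $\pi(w)=P(t=1\mid w)$, and define the *informative region*

$$\mathcal I=\{w:P(t=0,\ c\ge q(w)\mid w)<\tau\}.$$

Under fixed censoring and a density that is positive near zero, $\mathcal I=\{c<q\}=\{\pi>1-\tau\}$. This is the subsample of Buchinsky and Hahn (1998).

### 2.2 High-dimensional setting

The vector $b_0$ has at most $s$ nonzero entries, and $p$ may be much larger than $N$. Fix $\alpha\in(0,1/2)$ and put $\kappa=N^{-\alpha/25}$. A set $A$ is *safe* if $c\le q(w)-\kappa$ almost surely on $\{w\in A\}$.

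The researcher chooses a class $\mathcal A$ of sets. The *trace* of a set $A$ on $w_1,\dots,w_N$ is $\{j:w_j\in A\}$. Let $V\ge1$ be such that $\mathcal A$ has at most $\exp(V)$ traces on any $N$ points.

The leading example is the class $\mathcal A_k$ of half-spaces $\{X'\xi>\xi_0\}$ and $\{X'\xi\ge\xi_0\}$ with $\|\xi\|_0\le k$. By Sauer's lemma it has at most $(p+1)^k(N+1)^{k+1}$ traces, so $V=3kL$ is valid for $k,p\ge2$.

## 3 The screened estimator

### 3.1 The score

Under fixed censoring, let $\mu_\tau$ minimize $E[1_{\mathcal I}f(d-x'\mu)^2]$ and put $v=d-x'\mu_\tau$. The score of Hong (2023) contains the rotated level $h_\tau=1-(1-\tau)/\pi$ and a correction term. Because

$$th_\tau+(t-\pi)(1-\tau)/\pi=t-(1-\tau),$$

that score equals

$$1_{\mathcal I}(w)\,\{t1(y>q)-(1-\tau)\}\,v.\tag{3}$$

Its sandwich variance is

$$\sigma_H^2=\tau(1-\tau)\,E[1_{\mathcal I}v^2]\big/E[1_{\mathcal I}fdv]^2.$$

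This is the variance in Hong's Theorem 1 when the density there is read as conditional on $t=1$.

By (3), the censoring probability serves only to select observations. I therefore replace $1_{\mathcal I}$ by a general weight and measure the harm it can do.

**Definition 1.** *A screen is a function $S(w)$ with values in $[0,1]$. Its leak is $\operatorname{Lk}(S)=E[S1_D]$, where $D=\{t=0,\ c>q(w)-\kappa/4\}$.*

**Lemma 1.** *Let $\tilde q(w)$ be any function, and let $Z=1(t=0,\ y>\tilde q(w)-\kappa/2)$.*

*(a) $0\le1(y^*>\tilde q)-t1(y>\tilde q)=(1-t)1(y^*>\tilde q)\le1_D+1(|\tilde q-q|>\kappa/4)$.*

*(b) Where $|\tilde q-q|\le\kappa/4$, we have $Z\ge1_D$, $Z=0$ almost surely on every safe set, and $P(Z=1\mid w)\ge\tau$ outside $\mathcal I$.*

Part (a) bounds the censoring bias by the leak. Part (b) bounds the leak by the frequency of an observable flag that does not occur on safe sets. Safety can therefore be learned at the rate of noiseless classification, without estimating $\pi$.

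### 3.2 Estimation algorithm

The inputs are $\mathcal A$ and the quantities $s,B,V,a,\alpha,\delta_N$ in the conditions of Section 3.3.1. Take any $\ell=\ell_N\to\infty$ with $\ell\le\log(N\wedge\delta_N^{-1})$. Split the data into four auxiliary blocks of size $m=\lfloor N/\ell\rfloor$ and a main sample of size $n=N-4m$, so that $n/N\to1$. Write $E_{(i)}$ for the average over block $i$ and $E_n$ for the average over the main sample. Set

$$\bar V=V\vee N^{9/20},\qquad \bar a=a\vee N^{-\alpha/2},\qquad \vartheta=\frac1{1+\ell\bar a},\qquad \upsilon=\frac{\bar V}{m\vartheta\bar a},$$

$$u=N^{-1/2}+\omega_N,\qquad h=(Bu)^{2/5},\qquad \lambda=\ell\sqrt{L/m},\qquad \eta=\frac{h}{\ell^3B^2L}.$$

**Algorithm**

1. *Pilot (block 1).* Put $\psi^1_b=1(y\le X'b)-\tau$ and $\psi^2_b=t1(y>X'b)-(1-\tau)$. Let $\mathcal H$ consist of the sets $A'\cap\{X'\xi>0\}$ with $A'\in\mathcal A$ and $\|\xi\|_0\le2s$. Choose
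$$\check b\in\arg\min_{\|b\|_0\le s}\hat Q(b),\qquad \hat Q(b)=\max_{i\in\{1,2\},\,H\in\mathcal H}E_{(1)}[1_H\psi^i_b].$$

2. *Screen (block 2).* Define the flags $Z_j=1(t_j=0,\ y_j>X_j'\check b-\kappa/2)$. Give equal weights, summing to one, to the traces of $\mathcal A$ on $w_1,\dots,w_m$. For $j=1,\dots,m$:

   (a) Set $S_j=1$ if the traces containing $j$ carry a share at least $\vartheta$ of the current total weight. Otherwise set $S_j=0$.

   (b) Multiply the weight of each trace containing $j$ by $(1+\upsilon)^{1-S_j}N^{-Z_j}$.

   The decision $S_j$ depends only on $w_1,\dots,w_m$ and $Z_1,\dots,Z_{j-1}$. Let $S_j(w)$ be its value when $w_j$ is replaced by $w$, and put $S(w)=m^{-1}\sum_jS_j(w)$.

3. *Lasso (block 3).* With $\rho_\tau(x)=x(\tau-1(x\le0))$, choose
$$\hat b\in\arg\min_bE_{(3)}[S(w)\rho_\tau(y-X'b)]+\lambda\|b\|_1.$$

4. *Debiasing weights (block 4).* Let $K=h^{-1}t\,1(0<y-X'\hat b\le h)$, and let $\chi$ clip its argument to $[-\ell,\ell]$. Put $\Psi(G)=\frac\eta2\|G\|_\nu^2$ with $\nu=2+\log(p+1)$. Starting from $G_0=0$, compute
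$$\mu_j=\nabla\Psi(G_{j-1}),\qquad g_j=\mathbf e_1-S(w_j)K_j\chi(X_j'\mu_j)X_j,\qquad G_j=G_{j-1}+g_j.$$
Put $\hat v(w)=S(w)\,m^{-1}\sum_{j=1}^m\chi(X'\mu_j)$.

5. *Estimator (main sample).* Report
$$\tilde\theta=\hat b_1+E_n\big[\hat v(w)\{t1(y>X'\hat b)-(1-\tau)\}\big],\qquad \hat\sigma_N^2=\tau(1-\tau)E_n[\hat v^2].$$

**Comment 1. The voting threshold.** When $a$ is small, Step 2 accepts a point only on a nearly unanimous vote. An accepted point that turns out to be flagged then removes almost all of the weight, so this can happen only rarely. This is the source of the logarithm in (1). The bonus $1+\upsilon$ prevents the rule from rejecting too many safe points.

**Comment 2. Tuning and computation.** Only upper bounds on $s,B,V,a$ are needed, and $a=1$ is always valid. Steps 1 and 2 are combinatorial. Step 3 is a linear program, and Step 4 is one pass through a block.

### 3.3 Asymptotic properties

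#### 3.3.1 Regularity conditions

Let $0<c_0\le1\le C_0$ be constants, let $s,B\ge1$, and let $\delta_N\downarrow0$ with $\delta_N\le1$.

*Condition AS.* (1) Model (2) holds with $\|b_0\|_0\le s$ and $E[r^2]\le C_0sL/N$. There is a vector $\gamma$ with $\|\gamma\|_1\le C_0s\sqrt{L/N}$ such that $\tilde r=r-x'\gamma$ satisfies $E[\tilde r^2]\le\delta_N/N$. (2) The density $f_w$ is bounded by $C_0$ and $C_0$-Lipschitz, and $f\ge c_0$.

*Condition M.* (1) $E[(X'\xi)^4]\le C_0\|\xi\|^4$ for all $\xi$, and $E\|X\|_\infty^4\le B^4$. (2) $B^2(sL)^{5/2}\le\delta_NN$ and $B^3(V+\sqrt N)\le N^{1-\alpha}$.

*Condition C.* There is a safe set $A\in\mathcal A$ with $P(w\in\mathcal I\setminus A)\le a$ and $E[1_A(X'\xi)^2]\ge c_0\|\xi\|^2$ for all $\xi$.

Condition C covers the sparse logit model with fixed censoring. More generally, let $\pi$ be an unknown monotone function of a $k$-sparse index. Suppose that $E[1_{\mathcal I}XX']$ has eigenvalues at least $2c_0$, and that $P(0<\pi-(1-\tau)\le x)\lesssim x$. Since $\pi-(1-\tau)\le C_0(q-c)$ on $\mathcal I$, the half-space $\{\pi>1-\tau+C_0\kappa\}$ is safe. Condition C then holds for large $N$ with $a\asymp\kappa$, and $\omega_N\asymp kL/(N\log N)$.

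The condition also covers endogenous censoring. Let $r=0$, and let $c$ be any random variable bounded above by an unknown constant $\bar c$. Then $\{X'b_0\ge\bar c+\kappa\}\in\mathcal A_s$ is safe, and Condition C holds with $a=1$ if the eigenvalue bound holds on this set.

#### 3.3.2 Main results

All limits hold along every sequence of distributions satisfying the stated conditions. The first result gives the expansion and the normal limit.

**Theorem 1.** *Under Conditions AS, M and C,*

$$\tilde\theta-\theta=E_n[\hat v(w)\{\tau-1(\epsilon\le0)\}]+O_P(\ell^3\omega_N)+o_P(N^{-1/2}).$$

*The quantity $\sigma_N^2=\tau(1-\tau)E[\hat v^2]$ satisfies $\sigma_N+\sigma_N^{-1}=O_P(1)$. If $\sqrt N\omega_N\to0$ and $\ell$ grows slowly enough that $\ell^3\sqrt N\omega_N\to0$, then*

$$\sigma_N^{-1}\sqrt N(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,1).\tag{4}$$

The next result concerns the variance. Call a sequence of vectors *compressible* if it is within Euclidean distance $o(1)$ of vectors with $O(s)$ nonzero entries. No rate of approximation is required.

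**Theorem 2.** *Assume Conditions AS, M and C. For (b) and (c), assume also that censoring is fixed and $P(w\in\mathcal I\setminus A)\to0$.*

*(a) $\hat\sigma_N^2-\sigma_N^2\to_P0$.*

*(b) If $\mu_\tau$ is compressible, then $\sigma_N^2-\sigma_H^2\to_P0$.*

*(c) Let $\hat f(w)\in[0,C_0]$ be computed from blocks 1 and 2, with $E[1_{\mathcal I}|\hat f-f|]\to_P0$. Suppose that the first column of $\Omega=E[1_{\mathcal I}f^2XX']^{-1}$ is compressible. If $S\hat f/C_0$ replaces $S$ in Steps 3–5, then Theorem 1 and part (a) still hold, and $\sigma_N^2-\tau(1-\tau)\Omega_{11}\to_P0$.*

The limit in (c) is the efficient variance formula of Newey and Powell (1990) for known censoring points.

**Corollary 1.** *Let $\mathcal P_N$ be the set of distributions satisfying Conditions AS, M and C. If $\ell^3\sqrt N\omega_N\to0$, then for each $\alpha_0\in(0,1)$,*

$$\sup_{P\in\mathcal P_N}\Big|P\Big(|\tilde\theta-\theta|\le\Phi^{-1}(1-\alpha_0/2)\,\hat\sigma_N/\sqrt N\Big)-(1-\alpha_0)\Big|\to0.$$

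If $\pi$ can be estimated, trimming as in Chernozhukov and Hong (2002) can replace the combinatorial steps.

**Corollary 2.** *Assume fixed censoring and Conditions AS and M, and set $V=a=1$. Suppose that $E[1_{\mathcal I}XX']$ has eigenvalues at least $c_0$ and that $P(0<\pi-(1-\tau)\le3/\ell)\to0$. Let $\hat\pi$ be computed from blocks 1 and 2, with*

$$E|\hat\pi-\pi|^j=O_P(\delta_NN^{-1/2})\quad\text{for some fixed }j\ge1.$$

*Replace Steps 1 and 2 by $S=1(\hat\pi>1-\tau+2/\ell)$. Then (4) and Theorem 2 hold, with no condition involving $A$.*

In a logit model, the choice $j=4$ shows that the coefficients need only converge faster than $N^{-1/8}$ in Euclidean norm. Without such a model, the condition of Theorem 1 cannot be weakened.

**Theorem 3.** *Let $\mathcal A=\mathcal A_k$ and $V=3kL$, where $k\ge2$ and $p\ge N\vee k^3$. Suppose that $B\ge C_0\sqrt{\log p}$, that M(2) holds, and that $c_0$ is small enough and $C_0$ large enough given $\tau$. Let $a=a_N\in[0,1]$ be arbitrary. Let $\mathcal Q_N$ be either $\mathcal P_N$ or its subset with fixed censoring.*

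*(a) For each $\alpha_0\in(0,1/2)$, as $N\to\infty$,*

$$\mathcal R_N:=\inf\Big\{x>0:\inf_{\hat\theta}\sup_{P\in\mathcal Q_N}P(|\hat\theta-\theta|>x)\le\alpha_0\Big\}\asymp N^{-1/2}+\omega_N.$$

*(b) There are statistics $\hat\theta$ and $\hat\sigma>0$ with $\hat\sigma=O_P(1)$ and $\sqrt N(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence $P_N\in\mathcal Q_N$ if and only if $\sqrt N\omega_N\to0$.*

The distributions in the lower bound have a randomized binary treatment, independent Gaussian controls, and $\beta=0$. The term $\omega_N$ is therefore due to censoring alone.

## 4 Conclusion

Inference in censored quantile regression with many controls needs a region on which censoring is harmless, and such a region can be found without modeling the censoring probability. Finding it costs $\omega_N$, which is the exact order for sparse half-spaces. I leave open whether this order can be attained in polynomial time, and whether it can be attained without knowing $a$.

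# Appendix

## Notation

Throughout, $N$ is large. The symbol $\mathbb E$ denotes expectation over the block under discussion, conditional on the earlier blocks. Once a bound has been shown to hold with probability tending to one, later steps work on the event where it holds.

A sequence is *negligible* if it is bounded by a constant times a positive power of $\delta_N\vee N^{-1}$. It stays negligible when multiplied by any fixed power of $\ell$. Define

$$\bar R=u/h=u^{3/5}B^{-2/5},\qquad R=\lambda\sqrt s+\ell^3u^{3/4}.$$

Condition M(2) gives $B\le N^{1/6}$ and $sL\le\delta_N^{2/5}N^{2/5}B^{-4/5}$. Hence

$$sL\le N^{2/5},\qquad B^4L\le N^{14/15},\qquad \bar V\le N^{1-\alpha},\qquad B^3u\le2N^{-\alpha}.\tag{5}$$

Moreover $\sqrt{sL/N}\le\delta_N^{1/5}\bar R$, $u^{3/4}\le(B^3u)^{3/20}\bar R$, and $\bar R\le u^{3/5}$. It follows that

$$h,\quad\bar R,\quad R/\bar R,\quad\bar R^2/(\kappa^2u),\quad\bar R^{7/4}/u\quad\text{are negligible.}\tag{6}$$

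Since $h^{5/2}=Bu$, we also have

$$(m\eta)^{-1/2}=\ell^{1/2}\lambda h/\bar R.\tag{7}$$

I use three facts repeatedly.

**(F1)** By AS(2), $|F_w(x)-\tau|\gtrsim|x|\wedge1$.

**(F2)** Let $0\le U(w)\le C$ and $E[U(X'\xi)^2]\ge c'\|\xi\|^2$ for all $\xi$. Then there is a constant $c_2\in(0,1]$ such that

$$E[U\phi(|X'\xi|)]\ge c_2\,\phi(c_2\|\xi\|)$$

for all $\xi$ and every nondecreasing $\phi\ge0$. Indeed, for a unit vector $\xi$, the Cauchy–Schwarz inequality gives

$$c'\le Cc_2^2+\{CC_0E[U1(|X'\xi|\ge c_2)]\}^{1/2},$$

so $E[U1(|X'\xi|\ge c_2)]\ge c_2$ when $c_2$ is small.

**(F3)** For $\nu\ge2$ (see Dümbgen et al., 2010),

$$\Psi(G+g)\le\Psi(G)+\nabla\Psi(G)'g+(\nu-1)\Psi(g).$$

For our $\nu$, we have $\|\cdot\|_\infty\le\|\cdot\|_\nu\le3\|\cdot\|_\infty$. Iterating the inequality shows that martingale differences $Y_j\in\mathbb R^{p+1}$ satisfy $\mathbb E\|\sum_jY_j\|_\infty^2\lesssim L\sum_j\mathbb E\|Y_j\|_\infty^2$.

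## A Proofs of the results

### A.1 Proof of Lemma 1

The equality in (a) holds because $y=y^*$ when $t=1$. If $t=0$, $y^*>\tilde q$ and $|\tilde q-q|\le\kappa/4$, then $c\ge y^*>q-\kappa/4$, so $D$ occurs.

For (b), note that $y=c$ when $t=0$, and that $q-\kappa<\tilde q-\kappa/2\le q-\kappa/4$. This gives the first two claims. The third follows because $P(D\mid w)\ge\tau$ outside $\mathcal I$. ∎

### A.2 Condition S

#### A.2.1 Statement

The analysis of Steps 3–5 uses only the following property of the screen.

*Condition S.* The screen $S$ is computed from blocks 1 and 2. For a constant $c_1>0$, with probability tending to one, $\operatorname{Lk}(S)\le\ell^3u$ and $E[S(X'\xi)^2]\ge c_1\|\xi\|^2$ for all $\xi$.

#### A.2.2 Verification

Assume Conditions AS, M and C. Put $\mathcal W=\{w:|X'\check b-q|\le\kappa/4\}$ and $\zeta=E[1(w\notin\mathcal W)]$.

**Lemma 2.** *$\zeta\log N=o_P(\bar V/m)$.*

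*Proof.* Let $Q$ be the population version of $\hat Q$, and put $r_0=\sqrt{\bar V/m}$. By Sauer's lemma, the functions $1_H\psi_b^i$ with $\|b\|_0\le s$ take at most $\exp(V+CsL)$ distinct vectors of values on $m$ points. They are bounded by one, and $sL\le\bar V$. Symmetrization and the maximal inequality for finite classes give

$$\sup_{\|b\|_0\le s}|\hat Q(b)-Q(b)|=O_P(r_0).$$

Since $y\ge y^*$ and $t1(y>X'b_0)\le1(y^*>X'b_0)$, we have $E[\psi^i_{b_0}\mid w]\le C_0|r|$ for $i=1,2$. Thus $Q(b_0)\lesssim r_0$, and $Q(\check b)=O_P(r_0)$.

Now let $\|b\|_0\le s$, $\Delta=b-b_0$ and $w\in A$. If $X'\Delta>0$ and $|r|\le\kappa$, then $c\le X'b$. So for $X'\Delta>0$,

$$E[\psi_b^1\mid w]\ge F_w(X'\Delta)-\tau-C_0|r|-1(|r|>\kappa).$$

The event $\epsilon>\max(X'\Delta-r,-\kappa)$ implies $t=1$ and $y>X'b$. So for $X'\Delta<0$,

$$E[\psi_b^2\mid w]\ge\tau-F_w(\max(X'\Delta,-\kappa))-C_0|r|.$$

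Integrate these bounds over $A\cap\{X'\Delta>0\}$ and $A\cap\{X'\Delta<0\}$, which belong to $\mathcal H$, and add them. By (F1) and (F2),

$$\|\Delta\|\wedge\kappa\lesssim Q(b)+E|r|+\kappa^{-2}E[r^2]\lesssim Q(b)+r_0.$$

By (5), $r_0^2\lesssim\ell N^{-\alpha}$, so $r_0=o(\kappa)$ and $\|\check b-b_0\|=O_P(r_0)$. Markov's inequality and M(1) now give

$$\zeta\lesssim\kappa^{-4}\|\check b-b_0\|^4+\kappa^{-2}sL/N=O_P(r_0^2\,\ell N^{-21\alpha/25})+O(N^{-14/25}).$$

Since $r_0^2\ge N^{-11/20}$ and $14/25>11/20$, the claim follows. ∎

**Lemma 3.** *The screen of Step 2 satisfies*

$$\operatorname{Lk}(S)=O_P\big(\ell^2(\omega_N+N^{-11/20})\big),\qquad E[(1-S)1_A]=O_P(1/\ell).$$

*In particular, Condition S holds.*

*Proof.* Condition on block 1, and assume $\zeta(1+\log N)\le\bar V/m$, as Lemma 2 permits. Put

$$p_1=\mathbb E\,E[SZ],\qquad p_2=\mathbb E\,E[(1-S)1_A].$$

Exchanging the new observation with the $j$th observation of the block shows that

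$$p_1=\frac1m\sum_j\mathbb E[S_jZ_j],\qquad p_2=\frac1m\sum_j\mathbb E[(1-S_j)1_A(w_j)].$$

Let $W_j$ be the total weight after round $j$, with $W_0=1$. Let $P_j$ be the share of weight on traces containing $j$ before that round. Then

$$W_j/W_{j-1}=1-P_j+P_j(1+\upsilon)^{1-S_j}N^{-Z_j}.$$

Put $\varpi=\vartheta/(1-\vartheta)=1/(\ell\bar a)\le N$. By (5), $\upsilon=(\bar V/m)(\bar a^{-1}+\ell)\to0$. There are three cases.

1. Suppose $S_j=1$. The ratio is one if $Z_j=0$. If $Z_j=1$, it is at most
$$1-\vartheta+\frac{\vartheta}{N}=\frac{1+\varpi/N}{1+\varpi}\le(1+\varpi)^{-1/2}.$$

2. Suppose $S_j=0$ and $w_j\in\mathcal W\setminus\mathcal I$. Given $w_1,\dots,w_m$ and $Z_1,\dots,Z_{j-1}$, the flag $Z_j$ equals one with probability at least $\tau$, by Lemma 1(b). The conditional mean of the ratio is at most $1-P_j+P_j(1+\upsilon)(1-\tau/2)\le1$. By Jensen's inequality, the conditional mean of its logarithm is nonpositive.

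3. Otherwise $S_j=0$ and $w_j\in A\cup(\mathcal I\setminus A)\cup\mathcal W^c$. The ratio is at most $1+\upsilon\vartheta$.

Summing over the rounds gives

$$m^{-1}\mathbb E\log W_m\le-\tfrac12p_1\log(1+\varpi)+(p_2+a+\zeta)\log(1+\upsilon\vartheta).$$

On the other hand, $W_m$ is at least the final weight of the trace of $A$. Its initial weight is at least $\exp(-V)$, and $E[Z1_A]\le\zeta$ by Lemma 1(b). Hence

$$m^{-1}\mathbb E\log W_m\ge-V/m+p_2\log(1+\upsilon)-\zeta\log N.$$

We have $\upsilon\vartheta a\le\bar V/m$ and

$$\log\frac{1+\upsilon}{1+\upsilon\vartheta}\ge\frac{\upsilon(1-\vartheta)}2=\frac{\ell\bar V}{2m}.$$

Combining the last three displays yields

$$p_1\log(1+\varpi)+p_2\,\ell\bar V/m\le6\bar V/m.$$

Thus $p_2\le6/\ell$. By concavity,

$$\log(1+\varpi)\ge\frac1\ell\log(1+\bar a^{-1})\ge\frac{\alpha}{2\ell}\log(1+N\wedge a^{-1}),$$

so $p_1\lesssim\ell^2(\omega_N+N^{-11/20})$. The number $\zeta\le\bar V/(m\log N)$ obeys the same bound, and $\operatorname{Lk}(S)\le E[SZ]+\zeta$ by Lemma 1(b). Markov's inequality proves both claims.

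Finally, for unit vectors $\xi$,

$$E[S(X'\xi)^2]\ge c_0-\{C_0E[(1-S)1_A]\}^{1/2},$$

so Condition S holds with $c_1=c_0/2$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Lemmas

The lemmas here assume Conditions AS, M and S. The first is a Lasso bound in the style of Belloni and Chernozhukov (2011), with an extra term for the leak.

**Lemma 4.** *With probability tending to one, $R\|\hat b-b_0\|+\lambda\|\hat b-b_0\|_1\lesssim R^2$.*

*Proof.* Define

$$\mathcal L(\Delta)=E\big[S\{\rho_\tau(y-X'b_0-X'\Delta)-\rho_\tau(y-X'b_0)\}\big]=E\Big[S\int_0^{X'\Delta}\{P(y\le X'b_0+x\mid w)-\tau\}\,dx\Big],$$

and let $\mathcal L_m$ be its analogue on block 3. Since $y\ge y^*$, the conditional probability is at most $F_w(x)+C_0|r|$. For $x>0$ and $|r|\le\kappa/4$, the event $y^*\le X'b_0+x<y$ implies $D$. So for $x>0$ the probability is at least

$$F_w(x)-C_0|r|-P(D\mid w)-1(|r|>\kappa/4).$$

By (F1), (F2) and Hölder's inequality, for $\|\Delta\|\le1$,

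$$\mathcal L(\Delta)\ge c_3\|\Delta\|^2-C\|\Delta\|\big\{E[r^2]^{1/2}+\operatorname{Lk}(S)^{3/4}+P(|r|>\kappa/4)^{3/4}\big\}\ge c_3\|\Delta\|^2-C'R\|\Delta\|.$$

The last step uses $(sL/N)^{3/4}\kappa^{-3/2}\le\sqrt{sL/N}\le R$.

By (F3) and (5), $\mathbb E\max_lE_{(3)}[X_l^2]\lesssim1+B^2\sqrt{L/m}\lesssim1$, where $l$ indexes coordinates. Symmetrization, the contraction inequality and the maximal inequality for Rademacher sums give, for fixed $T$,

$$\mathbb E\sup_{\lambda\|\Delta\|_1\le TR^2}|\mathcal L_m(\Delta)-\mathcal L(\Delta)|\lesssim\frac{TR^2}\lambda\sqrt{L/m}=\frac{TR^2}\ell.$$

Also $\|b_0+\Delta\|_1-\|b_0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$. Consider the sphere $R\|\Delta\|+\lambda\|\Delta\|_1=TR^2$. Uniformly on it, the penalized objective at $b_0+\Delta$ exceeds its value at $b_0$ by at least

$$TR^2+c_3\|\Delta\|^2-(C'+3)R\|\Delta\|-o_P(R^2)\ge\Big\{T-\frac{(C'+3)^2}{4c_3}-o_P(1)\Big\}R^2.$$

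For a large constant $T$, this is positive with probability tending to one. By convexity, every minimizer then lies inside the sphere. ∎

I record some consequences. Put $\tilde\Delta=\hat b-b_0-(0,\gamma')'$ and $\hat e=X'\hat b-q=X'\tilde\Delta-\tilde r$. Conditions S and AS give $\|\gamma\|\lesssim E[(x'\gamma)^2]^{1/2}\lesssim R$ and $\lambda\|\gamma\|_1\lesssim R^2$. Therefore

$$\tilde\Delta_1=\hat b_1-\theta,\qquad\|\tilde\Delta\|\lesssim R,\qquad\lambda\|\tilde\Delta\|_1\lesssim R^2,\qquad E[\hat e^2]\lesssim R^2.\tag{8}$$

By Lemma 1(a), Chebyshev's inequality and (6),

$$E[S(1-t)1(\epsilon>\hat e)]\le\operatorname{Lk}(S)+C\bar R^2/\kappa^2\lesssim\ell^3u.\tag{9}$$

Next, $K=tK^*$ with $K^*=h^{-1}1(\hat e<\epsilon\le\hat e+h)$. Let $\bar K=E[K\mid w]$ and $\Lambda=E[(1-t)K^*\mid w]$. Both lie in $[0,C_0]$. By AS(2) and (9),

$$|\bar K-f|\le C_0(|\hat e|+h)+\Lambda,\qquad E[S\Lambda]\lesssim\ell^3u/h=\ell^3\bar R.$$

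Hölder's inequality gives $E[S|\bar K-f||X'\tilde\Delta|]\lesssim R\{R+h+(\ell^3\bar R)^{3/4}\}$. So by (6), there is a negligible sequence $\iota_N$ with

$$E[S|\bar K-f|]\le\iota_N,\qquad E[S|\bar K-f||X'\tilde\Delta|]\le\iota_Nu.\tag{10}$$

**Lemma 5.** *We have $|\hat v|\le\ell S$, $E[\hat v^2]+E[\hat v^2]^{-1}=O_P(1)$, and*

$$\|\mathbf e_1-E[\bar K\hat vX]\|_\infty=O_P((m\eta)^{-1/2}).$$

*Proof.* The first claim holds by construction. Given the first $j-1$ observations of block 4, the mean of $g_j$ is $\bar g(\mu_j)$, where

$$\bar g(\mu)=\mathbf e_1-E[S\bar K\chi(X'\mu)X].$$

Since $E[K^2\mid w]\le C_0/h$, we have $\mathbb E\|g_j\|_\infty^2\lesssim\ell^2B^2/h=1/(\ell\eta L)$. Summing the inequality in (F3) gives

$$0\le\mathbb E\Psi(G_m)\le\sum_j\mathbb E[\mu_j'\bar g(\mu_j)]+Cm/\ell.\tag{11}$$

Let $\phi(x)=x^2\wedge\ell x$, so that $x\chi(x)=\phi(|x|)$. By Condition S, $f\ge c_0$, M(1) and (10), fact (F2) applies to $U=S\bar K$. Thus, for a constant $c_4>0$ and $\ell\ge1/c_4$,

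$$\mu'\bar g(\mu)\le\|\mu\|-2c_4\phi(\|\mu\|)\le\frac1{4c_4}-c_4\phi(\|\mu\|).$$

Substituting this in (11) yields

$$\mathbb E\|G_m\|_\infty^2\lesssim m/\eta,\qquad\frac1m\sum_j\mathbb E\phi(\|\mu_j\|)\lesssim1.\tag{12}$$

We have $E[\chi(X'\mu)^2]\le E[(X'\mu)^2]\wedge\ell E|X'\mu|\lesssim\phi(\|\mu\|)$. Jensen's inequality and (12) therefore give $E[\hat v^2]=O_P(1)$.

For the balance bound, write

$$\mathbf e_1-E[\bar K\hat vX]=\frac1m\sum_j\bar g(\mu_j)=\frac{G_m}m-\frac1m\sum_j\{g_j-\bar g(\mu_j)\}.$$

The two terms are $O_P((m\eta)^{-1/2})$ in the maximum norm, by (12) and (F3) respectively. By (6) and (7) this bound tends to zero. Hence $1-o_P(1)=E[\bar K\hat vd]\lesssim E[\hat v^2]^{1/2}$, which proves the remaining claim. ∎

**Lemma 6.** *We have*

$$\tilde\theta-\theta=E_n[\hat v\{\tau-1(\epsilon\le0)\}]+O_P(\ell\operatorname{Lk}(S))+o_P(u).$$

*The first term, multiplied by $\sqrt N/\sigma_N$, converges in distribution to $\mathcal N(0,1)$.*

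*Proof.* Put $U=\hat v\{t1(y>X'\hat b)-1(\epsilon>0)\}$. Then

$$\tilde\theta-\theta=E_n[\hat v\{\tau-1(\epsilon\le0)\}]+\tilde\Delta_1+E_n[U],$$

$$U=\hat v\{1(\epsilon>\hat e)-1(\epsilon>0)\}-\hat v(1-t)1(\epsilon>\hat e).$$

By (8) and (9), $E[U^2]\lesssim\ell^2(R+\ell^3u)\to0$. The main sample is independent of the blocks, so $E_n[U]=E[U]+o_P(N^{-1/2})$.

The Lipschitz bound on $f_w$, together with (6), (8) and (9), gives

$$E[U]=-E[\hat vf\hat e]+O(\ell\operatorname{Lk}(S))+o(u).$$

Furthermore,

$$E[\hat vf\hat e]-\tilde\Delta_1=(E[\bar K\hat vX]-\mathbf e_1)'\tilde\Delta+E[\hat v(f-\bar K)X'\tilde\Delta]-E[\hat vf\tilde r].$$

By Lemma 5, (7) and (8), the first term on the right is $O_P(\ell^{1/2}(R/\bar R)^2u)$. The second is at most $\ell\iota_Nu$ in absolute value by (10). The third is $O(\ell\sqrt{\delta_N/N})$. All three are $o_P(u)$, which proves the expansion.

Given the blocks, the variables $\hat v(w_i)\{\tau-1(\epsilon_i\le0)\}$ are i.i.d. with mean zero and variance $\sigma_N^2$, and they are bounded by $\ell$. The Berry–Esseen bound for their standardized sum is $O(\ell/(\sigma_N\sqrt n))=o_P(1)$. Since $n/N\to1$, the normal limit follows. ∎

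#### A.3.2 Main result

Lemma 3 gives Condition S and $\ell\operatorname{Lk}(S)=O_P(\ell^3\omega_N)+o_P(N^{-1/2})$. Since $u=N^{-1/2}+\omega_N$, Lemmas 5 and 6 prove Theorem 1. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Lemma

**Lemma 7.** *Assume Conditions AS, M and S. Suppose that $E|S-S_0|\to_P0$ for a nonrandom screen $S_0$, and that $\mu_0=E[S_0fXX']^{-1}\mathbf e_1$ is compressible. Then $E[(\hat v-S_0X'\mu_0)^2]\to_P0$.*

*Proof.* Work on an event of probability tending to one on which $E|S-S_0|$ is bounded by a nonrandom null sequence. The eigenvalues of $E[S_0fXX']$ are bounded away from zero, so $\|\mu_0\|\lesssim1$. Choose $\mu^\circ$ with $\|\mu^\circ-\mu_0\|\to0$ and $\|\mu^\circ\|_1\lesssim\sqrt s$.

By M(1), $E[(\chi(X'\mu^\circ)-X'\mu_0)^2]\to0$. The function $S\bar K-S_0f$ is bounded and tends to zero in mean by (10), so its fourth moment tends to zero. Since $\mathbf e_1=E[S_0fXX']\mu_0$, Hölder's inequality gives $\|\bar g(\mu^\circ)\|\to0$.

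The function $\chi$ is nondecreasing and 1-Lipschitz. Hence for every $\mu$,

$$E[S\bar K\{\chi(X'\mu)-\chi(X'\mu^\circ)\}^2]\le(\mu^\circ-\mu)'\{\bar g(\mu)-\bar g(\mu^\circ)\}.$$

Put $\mu=\mu_j$, average over $j$, and apply $\mathbb E$. We have $\sum_j\mathbb E\bar g(\mu_j)=\mathbb EG_m$. By (11), $-\sum_j\mathbb E[\mu_j'\bar g(\mu_j)]\le Cm/\ell$. By (12), $m^{-1}\sum_j\mathbb E\|\mu_j\|\lesssim1$. The averaged right side is therefore at most a constant times

$$\sqrt s\,(m\eta)^{-1/2}+\ell^{-1}+\|\bar g(\mu^\circ)\|,$$

which tends to zero by (6) and (7).

Let $\Gamma=m^{-1}\sum_j\chi(X'\mu_j)-\chi(X'\mu^\circ)$. Jensen's inequality gives $E[S\bar K\Gamma^2]\to_P0$. Since $|\Gamma|\le2\ell$, (10) gives

$$c_0E[S\Gamma^2]\le E[S\bar K\Gamma^2]+4\ell^2\iota_N\to_P0.$$

Finally, $\hat v=S\Gamma+S\chi(X'\mu^\circ)$ and $E[(S\chi(X'\mu^\circ)-S_0X'\mu_0)^2]\to0$. ∎

#### A.4.2 Main result

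Given the blocks, $E_n[\hat v^2]$ has mean $E[\hat v^2]$ and variance at most $\ell^4/n$. This proves (a).

Since $P(D\mid w)\ge\tau$ outside $\mathcal I$, Lemma 3 gives

$$E|S-1_{\mathcal I}|\le E[(1-S)1_A]+P(w\in\mathcal I\setminus A)+\operatorname{Lk}(S)/\tau\to_P0.$$

Apply Lemma 7 with $S_0=1_{\mathcal I}$. Partitioned inversion gives $\mu_0=(1,-\mu_\tau')'/E[1_{\mathcal I}fdv]$, where the denominator is bounded away from zero. This proves (b).

For (c), the screen $S\hat f/C_0$ has no larger leak than $S$, and its mean distance from $S_0=1_{\mathcal I}f/C_0$ tends to zero in probability. It therefore satisfies Condition S, and the proofs of Theorem 1 and part (a) apply unchanged. In Lemma 7 we now have $\mu_0=C_0\Omega\mathbf e_1$, so $E[(S_0X'\mu_0)^2]=\Omega_{11}$. ∎

### A.5 Proof of the corollaries

Theorems 1 and 2(a) give convergence of the coverage probability along every sequence $P_N\in\mathcal P_N$. This is equivalent to Corollary 1.

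For Corollary 2, suppose that $S=1$ and $|\hat\pi-\pi|\le1/\ell$. Then $\pi>1-\tau+1/\ell$, so $q-c\ge1/(C_0\ell)>\kappa$ and $D$ does not occur. Hence

$$\operatorname{Lk}(S)\le\ell^jE|\hat\pi-\pi|^j=o_P(N^{-1/2}/\ell).$$

Similarly,

$$E|S-1_{\mathcal I}|\le P(0<\pi-(1-\tau)\le3/\ell)+\ell^jE|\hat\pi-\pi|^j\to_P0.$$

So Condition S holds with $u\asymp N^{-1/2}$. Lemmas 5–7 and the argument of Section A.4.2 complete the proof. ∎

### A.6 Proof of Theorem 3

**Step 1. Upper bounds.** For every admissible sequence $\ell$, Theorem 1 gives $\tilde\theta-\theta=O_P(\ell^3u)$ along every sequence in $\mathcal P_N$. Thus $\mathcal R_N\le\ell^4u$ for large $N$. If $\mathcal R_N/u$ diverged along a subsequence, a sufficiently slow $\ell$ would contradict this. Hence $\mathcal R_N\lesssim u$. Sufficiency in (b) follows from Theorems 1 and 2(a).

In the remaining steps, $d$ is Bernoulli$(1/2)$, $z=x\sim\mathcal N(0,I_p)$ is independent of $d$, $\beta=0$ and $r=0$. Condition M(1) then holds for large $C_0$.

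**Step 2. The parametric term.** Take $c=-2$, let $A$ be the whole space, and let $\epsilon\sim\mathcal N(-\Phi^{-1}(\tau),1)$ be independent of $w$. Compare $\theta=0$ with $\theta=c_5N^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $c_5^2/2$. For small $c_5$, Pinsker's inequality gives $\mathcal R_N\gtrsim N^{-1/2}$.

It remains to treat those $N$ with $\omega_N\ge N^{-3/4}$. Put

$$\omega=\omega_N/3072,\qquad a_0=\max(a/8,\omega).$$

For large $N$ we have $1/N\le\omega\le a_0\le1/8$. Hence $1\le\log(1/a_0)\le4\log(1+N\wedge a^{-1})$. With $k'=k-1$ and $L\le2\log p$, this gives

$$16N\omega\log(1/a_0)\le\frac{64V}{3072}\le\frac{k'\log p}4.\tag{13}$$

**Step 3. Two types of units.** Let $\varphi(y)=(2-4|y|)_+$, $\varphi_+=\varphi(\cdot-3)$ and $\tau'=(1-\tau)/2$. Choose $|y_*|<1/2$ so that the density

$$\varphi_*=(1-\tau')\varphi(\cdot-y_*)+\tau'\varphi_+$$

has $\tau$-quantile zero. For $\varsigma\in\{0,\tau'\}$, put $\omega_\varsigma=\omega(1+\varsigma)$ and define the densities

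$$\varphi_{0,\varsigma}=\frac{(1-\omega)\varphi_*-\omega\varsigma\varphi_+}{1-\omega_\varsigma},\qquad\varphi_{1,\varsigma}=\frac{\varphi(\cdot-y_\varsigma)+\varsigma\varphi_+}{1+\varsigma}.$$

The $\tau$-quantile $q_\varsigma$ of $\varphi_{0,\varsigma}$ solves

$$\int_{-\infty}^{q_\varsigma}\varphi_*=\tau-\frac{\tau\omega\varsigma}{1-\omega}.$$

So $q_0=0$ and $-q_{\tau'}\asymp\omega$. Since $\tau(1+\varsigma)<1$, we can choose $|y_\varsigma|<1$ so that $\varphi_{1,\varsigma}$ also has $\tau$-quantile $q_\varsigma$. After centering at $q_\varsigma$, both densities satisfy AS(2) with constants depending only on $\tau$.

A unit of type $J\in\{0,1\}$ has $y^*\sim\varphi_{J,\varsigma}$. Its censoring point is $-2$ if $J=0$ and $2$ if $J=1$. If $J$ is Bernoulli$(\omega_\varsigma)$, then $(y,t)=(2,0)$ with probability $\omega$, and the uncensored outcomes have subdensity $(1-\omega)\varphi_*$. This law of $(y,t)$ does not depend on $\varsigma$.

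**Step 4. Two priors.** Under hypothesis $i\in\{0,1\}$, set $\varsigma=i\tau'd$. Both types then have conditional quantile $\theta_id$, where $\theta_0=0$ and $\theta_1=q_{\tau'}$.

Draw a set $T\subset\{1,\dots,p\}$ of size $k'$ uniformly, and define

$$H_T=\Big\{k'^{-1/2}\sum_{l\in T}x_l>\Phi^{-1}(1-a_\varsigma^*)\Big\},\qquad a_\varsigma^*=a_0(1+\varsigma)\le1/4.$$

Partition the range of $x_1$ into $N^3$ cells of equal probability, and give the cells independent Bernoulli$(\omega/a_0)$ labels. Set $J(w)=1$ if $w\in H_T$ and the cell of $x_1$ has label one. Set $J(w)=0$ otherwise.

Every realization has fixed censoring, with $\mathcal I=\{J=0\}$. I check Condition C for $A=H_T^c$.

- The threshold in $H_T$ is affine in the binary variable $d$, so $A\in\mathcal A_k$. The set is safe because $c=-2$ on it.
- The probability of $\mathcal I\setminus A$ is zero if $a_0=\omega$, and at most $2a_0\le a$ otherwise.
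- The set $A$ contains $\{\sum_{l\in T}x_l\le0\}$. Write $\xi=(\xi_1,\xi_x')'$ and $M^2=E[1_A(X'\xi)^2]$. Restricting to $d=0$ and using symmetry gives $M\ge\|\xi_x\|/2$. The triangle inequality gives $M\ge|\xi_1|/2-\|\xi_x\|$. Hence $M^2\ge\|\xi\|^2/40$.

Both priors are therefore supported on $\mathcal Q_N$. Let $\bar P_0$ and $\bar P_1$ be the resulting mixture laws of the observed sample.

**Step 5. The mixtures are indistinguishable.** Fix a hypothesis. Two observations share a cell with probability at most $1/N$. Up to this error in total variation, the types are independent given $T$ and the covariates, with

$$P(J=1\mid w,T)=\omega_\varsigma\phi_T(w),\qquad\phi_T=1_{H_T}/a_\varsigma^*.$$

Compare this law of $(d_j,x_j,J_j)_{j\le N}$ with a reference law under which $J$ is Bernoulli$(\omega_\varsigma)$ given $d$, independently of $x$. The array $(d_j,J_j)_{j\le N}$ has the same distribution under both laws and is independent of $T$. Condition on it. With probability tending to one, at most $4N\omega$ units have type one.

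Given $T$, the density of a unit's controls relative to $\mathcal N(0,I_p)$ is

$$\phi_T\quad\text{if }J=1,\qquad1-\frac{\omega_\varsigma}{1-\omega_\varsigma}(\phi_T-1)\quad\text{if }J=0.$$

Let $T'$ be an independent copy of $T$, and put $\varrho=|T\cap T'|/k'$. The indices defining $H_T$ and $H_{T'}$ are jointly standard normal with correlation $\varrho$. For such a pair $(Y,Y')$ and any bounded $\phi\ge0$, the inequalities of Nelson (1973) and Gebelein (1941) state that

$$E[\phi(Y)\phi(Y')]\le E[\phi(Y)^{1+\varrho}]^{2/(1+\varrho)},\qquad\operatorname{Cov}(\phi(Y),\phi(Y'))\le\varrho\operatorname{Var}\phi(Y).$$

For a unit of type one, the expected product of the densities for $T$ and $T'$ is thus at most $(a_\varsigma^*)^{-2\varrho/(1+\varrho)}\le a_0^{-2\varrho}$. For a unit of type zero it is at most $1+4\omega_\varsigma^2\varrho/a_\varsigma^*\le1+8\omega\varrho$. By (13), the product over all units is at most

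$$\exp\{16\varrho N\omega\log(1/a_0)\}\le p^{|T\cap T'|/4}.$$

Since $P(|T\cap T'|=l)\le\binom{k'}l(k'/p)^l$, the conditional second moment of the mixture likelihood ratio is at most

$$(1+k'p^{-3/4})^{k'}\le\exp(k^2p^{-3/4})\le\exp(p^{-1/12})\to1.$$

So the total variation distance to the reference law tends to zero.

The outcomes are generated from $(d,J)$ by a kernel that does not involve $T$, so the same holds for the observed data. By Step 3, the reference law of the observed data is identical under the two hypotheses. Therefore

$$\|\bar P_0-\bar P_1\|_{TV}\to0,\qquad\theta_0-\theta_1\asymp\omega_N.\tag{14}$$

**Step 6. Conclusion.** By (14), every estimator errs by at least $|\theta_1|/2$ with probability at least $1/2-o(1)$ under one of the mixtures. The same then holds under some $P\in\mathcal Q_N$. Together with Step 2, this proves (a).

For necessity in (b), suppose that $\sqrt N\omega_N$ is bounded away from zero along a subsequence, and that the statistics exist. Tightness and convergence along every sequence are uniform over $\mathcal Q_N$, so they carry over to the mixtures. Put $Y_i=\sqrt N(\hat\theta-\theta_i)/\hat\sigma$. By (14), both $Y_0$ and $Y_1$ converge to $\mathcal N(0,1)$ under $\bar P_0$. Hence the expectation of $\Phi(Y_1)-\Phi(Y_0)$ tends to zero.

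However, $Y_1-Y_0=\sqrt N|\theta_1|/\hat\sigma$ is positive and bounded away from zero in probability, and $Y_0$ is tight. The same expectation is therefore bounded away from zero, a contradiction. ∎

## References

Angelopoulos, A. N., M. I. Jordan, and R. J. Tibshirani (2025): "Gradient Equilibrium in Online Learning: Theory and Applications," arXiv:2501.08330.

Belloni, A., and V. Chernozhukov (2011): "ℓ1-Penalized Quantile Regression in High-Dimensional Sparse Models," *Annals of Statistics*, 39.

Belloni, A., V. Chernozhukov, and K. Kato (2019): "Valid Post-Selection Inference in High-Dimensional Approximately Sparse Quantile Regression Models," *Journal of the American Statistical Association*, 114.

Bradic, J., and J. Guo (2016): "Robust Confidence Intervals in High-Dimensional Left-Censored Regression," arXiv:1609.07165.

Buchinsky, M., and J. Hahn (1998): "An Alternative Estimator for the Censored Quantile Regression Model," *Econometrica*, 66.

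Chase, Z., and I. Mehalel (2024): "Deterministic Apple Tasting," arXiv:2410.10404.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21.

Chernozhukov, V., and H. Hong (2002): "Three-Step Censored Quantile Regression and Extramarital Affairs," *Journal of the American Statistical Association*, 97.

Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018): "Accurate Inference for Adaptive Linear Models," *International Conference on Machine Learning*.

Dümbgen, L., S. van de Geer, M. Veraar, and J. Wellner (2010): "Nemirovski's Inequalities Revisited," *American Mathematical Monthly*, 117.

Fei, Z., Q. Zheng, H. G. Hong, and Y. Li (2021): "Inference for High Dimensional Censored Quantile Regression," arXiv:2107.10959.

Gebelein, H. (1941): "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Zeitschrift für Angewandte Mathematik und Mechanik*, 21.

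Gentile, C. (2003): "The Robustness of the p-Norm Algorithms," *Machine Learning*, 53.

He, X., X. Pan, K. M. Tan, and W.-X. Zhou (2022): "Scalable Estimation and Inference for Censored Quantile Regression Process," *Annals of Statistics*, 50.

Helmbold, D., N. Littlestone, and P. Long (2000): "Apple Tasting," *Information and Computation*, 161.

Hong, S. (2023): "Censored Quantile Regression with Many Controls," arXiv:2303.02784.

Ingster, Y., A. Tsybakov, and N. Verzelen (2010): "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4.

Javanmard, A., and A. Montanari (2014): "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression," *Journal of Machine Learning Research*, 15.

Kakade, S., and A. Kalai (2005): "From Batch to Transductive Online Learning," *Advances in Neural Information Processing Systems*, 18.

Khan, S., and J. L. Powell (2001): "Two-Step Estimation of Semiparametric Censored Regression Models," *Journal of Econometrics*, 103.

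Khan, S., and E. Tamer (2009): "Inference on Endogenously Censored Regression Models Using Conditional Moment Inequalities," *Journal of Econometrics*, 152.

Littlestone, N., and M. Warmuth (1994): "The Weighted Majority Algorithm," *Information and Computation*, 108.

Nelson, E. (1973): "The Free Markoff Field," *Journal of Functional Analysis*, 12.

Newey, W. K., and J. L. Powell (1990): "Efficient Estimation of Linear and Type I Censored Regression Models under Conditional Quantile Restrictions," *Econometric Theory*, 6.

Powell, J. L. (1986): "Censored Regression Quantiles," *Journal of Econometrics*, 32.

Robins, J., and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16.

Sun, J., and Y. Xia (2025): "Minimax Rate-Optimal Inference for Individualized Quantile Treatment Effects in High-dimensional Models," arXiv:2503.18523.
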